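# Sharp Low-degree Sample Size Exponents for Dimension Folding on Tensor Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dimension folding reduces a $p_1\times\cdots\times p_M$ predictor to a small core, and is intended for sample sizes $n$ far below $p=\prod_m p_m$. We study how small $n$ can be when computation is limited. The response is categorical, the core has an arbitrary fixed law with finite moments, the rest of the predictor is standard normal, and the dimensions grow as powers of a common parameter. For all but finitely many growth exponents of $n$, we identify the recoverable part of the folding subspace. A polynomial-time estimator recovers this part and, if the core has a density, low-degree polynomial estimators are asymptotically uncorrelated with the remainder. For normal classes, the threshold for the whole subspace is $\max(p_1,\ldots,p_M,\sqrt p)$ for almost all parameter values, and is $p$ when the class means vanish. For a centered predictor, both exponents remain attainable, to any fixed accuracy, under an unknown, unstructured and well-conditioned covariance. Parts of the subspace can have thresholds such as $p_1^{2/3}p_2^{1/3}$, because a mode that cannot be estimated can still help to estimate another.

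**Key Words:** Dimension folding, Low-degree polynomials, Quadratic discriminant analysis, Statistical-computational gap, Tensor.

## 1 Introduction

Matrix and tensor predictors often have more entries than there are subjects. In the multiple sclerosis study analyzed by Wang, Zhang & Li (2022), each of 53 patients contributes a $76\times7$ matrix of gene expressions. The sample size is smaller than the number of entries, and even smaller than the number of rows.

For a response $Y$ and a predictor $X\in\mathbb R^{p_1\times\cdots\times p_M}$, dimension folding (Li, Kim & Altman 2010) seeks semi-orthogonal matrices $\Gamma_m\in\mathbb R^{p_m\times d_m}$ such that
$$Y\perp\!\!\!\perp X\mid\Gamma^T\mathrm{vec}(X),\qquad\Gamma=\Gamma_M\otimes\cdots\otimes\Gamma_1.\tag{1}$$
Wang et al. (2022) derived two maximum likelihood estimators for normal classes, FLAD and its envelope version FELAD, and proved their efficiency for fixed dimensions. A parameter count suggests that about $\sum_mp_m$ observations should suffice. However, the likelihoods are not concave, and they are maximized locally from heuristic starting values. It is therefore unclear how much of this saving is available to an estimator that can be computed.

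The analogous question is well understood for standard normal vector predictors. Damian, Lee & Bruna (2025) showed that the threshold is $p^{\max(1,k^*/2)}$, where $k^*$ is their generative leap exponent. Their lower bound concerns low-degree tests, and builds on Abbe et al. (2023) and Damian et al. (2024). See also Latourelle-Vigeant & Misiakiewicz (2026). For arrays, thresholds are known for particular signals. These include $\sqrt p$ for a low-rank mean or regression coefficient (Cai & Zhang 2018, Zhang & Xia 2018, Luo & Zhang 2024) and $p$ for an unlabeled mixture of low-rank matrices (Lyu & Xia 2023). In dimension folding, means, covariances and higher moments share the same $\Gamma_m$. What is learned from one moment lowers the cost of using another, and these results do not describe that interaction.

In this article we describe it completely, at the level of exponents. We assume a categorical response, a fixed core law with finite moments, and standard normal variation outside the core. With $p_m\asymp N^{\alpha_m}$, we construct subspaces $\mathcal R_m(\sigma)\subseteq\mathbb R^{d_m}$ that increase with $\sigma$, and prove the following.

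1. If $n\ge N^\sigma$, a polynomial-time estimator recovers $\Gamma_m\mathcal R_m(\sigma)$ (Theorem 1).
2. If $n\le N^{\sigma-\epsilon}$ and the core has a density, low-degree polynomial estimators are asymptotically uncorrelated with every direction of $\Gamma_m\mathcal R_m(\sigma)^\perp$ (Theorem 3). This bound is for estimation, and it also applies where testing is easy.
3. The exponent for the whole subspace has a closed form (Proposition 2). For normal classes and $q\times q$ matrices, the possible thresholds are exactly $q$, $q^{3/2}$ and $q^2$ (Proposition 3).

We also give a polynomial-time estimator of the whole subspace, to any fixed accuracy, for a centered predictor with an unknown well-conditioned covariance (Theorem 2). Its exponent matches the lower bound for almost all FLAD parameters, for FLAD with equal means, and whenever the core has a density and identity covariance (Corollary 1).

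Low-degree lower bounds are a standard form of evidence for computational hardness (Hopkins & Steurer 2017, Schramm & Wein 2022). They do not cover all polynomial-time algorithms, and exceptions are known in some noiseless problems (Zadik et al. 2022).

### 1.1 Notation and organization

We identify tensors with their vectorizations, and put $d=\prod_md_m$. The Frobenius and operator norms are $\|\cdot\|$ and $\|\cdot\|_{\rm op}$. The projection onto a subspace or column space $\mathcal S$ is $P_{\mathcal S}$, and $Q_{\mathcal S}=I-P_{\mathcal S}$. Throughout, $p_m\asymp N^{\alpha_m}$ with fixed $\alpha_m>0$ and $N\to\infty$. Put
$$\bar\alpha=\sum_m\alpha_m,\qquad\alpha_{\max}=\max_m\alpha_m,\qquad\sigma_0=\max(\alpha_{\max},\bar\alpha/2).$$
Positive constants $c,C$ do not depend on $N$.

An element $B$ of $(\mathbb R^d)^{\otimes k}$ or $(\mathbb R^p)^{\otimes k}$ has $k$ *slots*. Each slot has $M$ indices, called *legs*, one of each mode. For a leg $\ell$ of mode $m$, we write $\alpha_\ell=\alpha_m$, and $B_{(\ell)}$ is the matricization whose rows are indexed by $\ell$. Its columns are mode-$m$ fibers. For a set $S$ of legs, $\alpha(S)=\sum_{\ell\in S}\alpha_\ell$. For a tuple of subspaces $\mathcal U=(\mathcal U_1,\ldots,\mathcal U_M)$, $\mathcal U^\otimes$ denotes their Kronecker product. The tuple is *proper* if some $\mathcal U_m$ is not the whole space.

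Section 2 introduces the model and the thresholds. Section 3 develops the estimators, and Section 4 gives the lower bound. Section 5 is a short discussion. The proofs are in the Appendix.

## 2 Sample size thresholds for dimension folding

### 2.1 Model

Let $(Z,Y)$ have a fixed law on $\mathbb R^{d_1\times\cdots\times d_M}\times\{1,\ldots,K\}$, with $\pi_y=\Pr(Y=y)>0$ and all moments of $Z$ finite. We observe $n$ independent copies of $(X,Y)$, where
$$X=\Gamma Z+Q_\Gamma G,\qquad G\sim N(0,I_p)\text{ independent of }(Z,Y).\tag{2}$$
Then (1) holds. Model (2) includes every folded regression of a categorical response on a standard normal tensor. With normal classes it is the FELAD model with standard normal immaterial part, which contains Examples 1–4 of Wang et al. (2022).

Define Hermite tensors by $\exp(t^Tx-t^TSt/2)=\sum_{k\ge0}\langle H_k(x;S),t^{\otimes k}\rangle/k!$. For $k\ge1$, let
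$$T_{k,y}=E\{1(Y=y)H_k(Z;I)\},\qquad\mathbb T_{k,y}=E\{1(Y=y)H_k(X;I)\}=\Gamma^{\otimes k}T_{k,y}.\tag{3}$$
Let $\Lambda_{k,y}$ be the $k$th cumulant tensor of $Z\mid Y=y$ minus that of $N(0,I_d)$. The tensors $T_{k,y}/\pi_y$ and $\Lambda_{k,y}$ are related by the usual moment–cumulant formulas.

We call the model *minimal* if, for each $m$, the mode-$m$ fibers of the $T_{k,y}$ span $\mathbb R^{d_m}$. This holds when $Z$ has a moment generating function and $\Gamma$ spans the central dimension folding subspace. Indeed, if the fibers span $\mathcal U$, the generating function shows that the part of $Z$ orthogonal to $\mathcal U^\otimes$ is standard normal and independent of $(P_{\mathcal U^\otimes}Z,Y)$.

### 2.2 Trees and barriers

Moments are combined by contracting them along trees.

**Definition 1.** A *tree of mode $m$* is defined recursively. Take a vertex carrying some $T_{k,y}$, and choose one of its mode-$m$ legs as the root. Each other leg is either left *loose*, or contracted with the root of a smaller tree of that leg's mode, forming an edge. Arrange the resulting array as a matrix $R$ whose $d_m$ rows are indexed by the root.

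Charge the root leg $\alpha_m$, and each loose leg $\ell$ the amount $\alpha_\ell/2$. For each edge of mode $m'$, split $\alpha_{m'}$ into two nonnegative charges on its two legs. The *load* of a vertex is the total charge on its legs. The *cost* of the tree is the minimum, over all splits, of the largest load.

The subspace $\mathcal R_m(\sigma)$ is spanned by the columns of $R$, over all trees of mode $m$ with cost less than $\sigma$.

The cost depends only on the shape of the tree. Each $\mathcal R_m(\sigma)$ increases with $\sigma$, so it has at most $d_m$ jumps. The following dual object certifies that a direction is out of reach.

**Definition 2.** Choose orthonormal bases $\{e_{mj}\}$ of the $\mathbb R^{d_m}$ and weights $x_{mj}\in[0,\alpha_m/2]$. In these bases, an entry of $T_{k,y}$ assigns a basis vector $e_\ell$, and hence a weight $x_\ell$, to each leg $\ell$. The choice is a *$\sigma$-barrier* if, for every nonzero entry of every $T_{k,y}$ and every leg $\ell$ with $x_\ell>0$,
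$$\alpha_\ell-x_\ell+\sum_{\ell'\ne\ell}x_{\ell'}\ge\sigma.\tag{4}$$
Its *visible spaces* are $\mathcal U_m=\mathrm{span}\{e_{mj}:x_{mj}=0\}$.

Informally, weight $x$ describes a direction known up to squared correlation $N^{-x}$. Condition (4) says that $N^\sigma$ observations cannot improve this knowledge. It resembles a fixed-point condition in the state evolution of message passing (Kadmon & Ganguli 2018), with squared correlations bounded below by $p_m^{-1/2}$.

**Proposition 1.**

(a) *The visible spaces of any $\sigma$-barrier satisfy $\mathcal U_m\supseteq\mathcal R_m(\sigma)$ for all $m$.*

(b) *For $0<\sigma'<\sigma$, some $\sigma'$-barrier has $\mathcal U_m\subseteq\mathcal R_m(\sigma)$ for all $m$.*

(c) *Definition 2 is unchanged if the $T_{k,y}$ are replaced by the $\Lambda_{k,y}$.*

### 2.3 The exponent for the whole subspace

For a proper tuple $\mathcal U$, use bases adapted to $\mathcal U_m\oplus\mathcal U_m^\perp$. Given a nonzero entry of some $T_{k,y}$, let $S$ be the set of its legs that lie in the spaces $\mathcal U_m^\perp$. Let $\lambda(\mathcal U)$ be the minimum of $\alpha(S)/2$ over such entries with $S\ne\emptyset$, where $\min\emptyset=\infty$. Define
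$$\sigma^*=\max\Big\{\alpha_{\max},\ \max_{\mathcal U\text{ proper}}\lambda(\mathcal U)\Big\}.\tag{5}$$

**Proposition 2.** *We have $\mathcal R_m(\sigma)=\mathbb R^{d_m}$ for all $m$ if and only if $\sigma>\sigma^*$. Moreover, $\sigma^*\ge\sigma_0$, and $\sigma^*$ is finite exactly when the model is minimal. The function $\lambda$ may be computed from the $\Lambda_{k,y}$ in place of the $T_{k,y}$.*

For $M=1$ and standard normal $Z$, (5) gives the exponent of Damian et al. (2025). For normal classes only two cumulants enter.

**Proposition 3.** *Suppose that (2) is minimal and $Z\mid Y=y\sim N(\mu_y,\Omega_y)$ with $\Omega_y>0$. Then $\sigma_0\le\sigma^*\le\bar\alpha$, and the following hold.*

(a) *If all $\mu_y=0$, then $\sigma^*=\bar\alpha$.*

(b) *If no proper $\mathcal U^\otimes$ contains all the $\mu_y$ and is invariant under all the $\Omega_y$, then $\sigma^*=\sigma_0$. This holds for almost all parameter values.*

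(c) *If $M\ge2$ and all $\alpha_m=1$, the possible values of $\sigma^*$ are exactly $M/2,(M+1)/2,\ldots,M$.*

Thus the parameter count is the right guide for typical matrix problems, but not for cubical arrays of order three or more. If the signal lies only in the covariances, the threshold is $p$, as it is for the vectorized predictor.

### 2.4 A toy example

Let $M=2$, $\alpha_1>\alpha_2$, $\Gamma_1=u$ and $\Gamma_2=(v_1,v_2)$. In two classes, let $Z_{11}\sim N(\pm1,1)$ and $Z_{12}\sim N(0,1\pm\frac12)$ be independent. Giving every direction its largest weight shows that nothing is recoverable for $\sigma\le(\alpha_1+\alpha_2)/2$.

Consider a barrier at a larger $\sigma$, and let $x$ be its weight in mode 1. Suppose that a mode-2 basis vector of weight $x'>0$ has a nonzero first coordinate. The mean then requires $\alpha_2-x'+x\ge\sigma$. This forces $x>0$, and hence $\alpha_1-x+x'\ge\sigma$. Adding the two inequalities gives a contradiction, so $v_1$ is visible.

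A barrier that hides $v_2$ therefore uses the coordinate basis. Its constraints reduce to $\alpha_2+2x\ge\sigma$, from the variance, and $\alpha_1-x\ge\sigma$, from the mean. They are feasible exactly when $\sigma\le(2\alpha_1+\alpha_2)/3$. Finally, (5) gives $\sigma^*=\alpha_1$. The three directions appear at three different sample sizes:

| Direction | $v_1$ | $v_2$ | $u$ |
|---|---|---|---|
| Threshold | $p_1^{1/2}p_2^{1/2}$ | $p_1^{2/3}p_2^{1/3}$ | $p_1$ |

The middle threshold has a simple interpretation. Once $v_1$ is known, the class means give an estimate $\widehat u$ whose squared correlation with $u$ is only $n/p_1$. The reduced predictor $X^T\widehat u$ has a covariance difference of that size along $v_2$, which is usable when $n(n/p_1)^2\gg p_2$. An inconsistent estimate of one mode thus yields a consistent estimate of the other.

## 3 Estimation

### 3.1 The tree estimator

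Fix an integer $L$. For each mode $m$, list the trees of cost less than $\sigma$ that have at most $L$ vertices and use orders $k\le L$. Then proceed as follows.

1. At each vertex of each tree, replace $T_{k,y}$ by the average of $1(Y_i=y)H_k(X_i;I)$ over a separate batch of observations. The batches have equal sizes. Contraction gives a matrix $\widehat R$ with $p_m$ rows.
2. Repeat with new batches to obtain $\widehat R'$. Let $\widehat W_m$ be the symmetric part of $\sum\widehat R\widehat R'^T$, summed over the list.
3. Let $\widehat{\mathcal S}_m$ be spanned by the eigenvectors of $\widehat W_m$ with eigenvalues above $1/\log N$.

Contractions of this general kind appear in Moitra & Wein (2019), and Montanari & Wein (2025) relate tree polynomials to message passing. Apart from the choice of $L$, the procedure uses neither the law of $(Z,Y)$ nor the $d_m$.

**Theorem 1.** *Under model (2), let $n\ge N^\sigma$. For every sufficiently large fixed $L$, the procedure runs in polynomial time and, uniformly in $\Gamma$,*
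$$\|P_{\widehat{\mathcal S}_m}-P_{\Gamma_m\mathcal R_m(\sigma)}\|=O_P(N^{-c}),\qquad m=1,\ldots,M.$$
*There is also a matrix $F$ of polynomials of bounded degree in $X_1,\ldots,X_n$, with coefficients depending on the labels and the law of $(Z,Y)$, such that $E\|F-P_{\Gamma_m}\|^2\to d_m-\dim\mathcal R_m(\sigma)$.*

For comparison, a standard covering argument shows that any excess of $\sigma^*$ over $\alpha_{\max}$ is not due to a lack of information.

**Proposition 4.** *If (2) is minimal and $n/\max_mp_m\to\infty$, exhaustive search estimates every $P_{\Gamma_m}$ with error $O_P\{(\max_mp_m/n)^{1/2}\}$.*

### 3.2 Unknown covariance

The FLAD model leaves the covariance of the predictor unstructured. To cover it, let $EZ=0$, $\Omega=\mathrm{cov}(Z)>0$, and
$$X=AZ+\varepsilon,\qquad\Gamma^TA=I_d,\qquad\Gamma^T\varepsilon=0.\tag{6}$$
Here $\varepsilon$ is centered normal and independent of $(Z,Y)$. The matrix $\Sigma=\mathrm{cov}(X)$ is unknown, with eigenvalues in a fixed interval $[1/\kappa,\kappa]$. By Proposition 5 of Wang et al. (2022), a centered FLAD predictor has the form (6). The moments of $X$ now need not have low multilinear rank, and the sample covariance is singular when $n<p$.

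Let $T^\Omega_{k,y}=E\{1(Y=y)H_k(Z;\Omega)\}$. A *witness* for a proper $\mathcal U$ consists of $k$, $y$, a set $S$ of legs, and $f_1,\ldots,f_k\in\mathbb R^d$. The fibers of $f_1\otimes\cdots\otimes f_k$ along legs outside $S$ must lie in the corresponding $\mathcal U_m$, and
$$f_1\perp\Omega\,\mathcal U^\otimes,\qquad\langle T^\Omega_{k,y},f_1\otimes\cdots\otimes f_k\rangle\ne0.\tag{7}$$
Let $\lambda_\Omega(\mathcal U)$ be the minimum of $\alpha(S)/2$ over witnesses, and define $\sigma_\Omega$ by (5) with $\lambda_\Omega$ in place of $\lambda$. If $\Omega=I$, expansion in adapted bases shows that $\sigma_\Omega=\sigma^*$.

**Theorem 2.** *Under model (6), let $n\ge N^\sigma$ with $\sigma>\sigma_\Omega$. For every $\eta_0>0$ there are polynomial-time estimators $\widehat\Gamma_m$ such that, uniformly in $\Gamma$ and $\Sigma$,*
$$\Pr\Big(\max_m\|P_{\widehat\Gamma_m}-P_{\Gamma_m}\|\le\eta_0\Big)\to1.$$
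*Their tuning constants may depend on $\eta_0$, $\kappa$, the exponents and the law of $(Z,Y)$.*

The estimator alternates between a spectral step, which finds linear functions of $X$ correlated with the unknown part of $Z$, and a regression step, which converts them into elements of $\mathrm{span}(\Gamma)$. It inverts only matrices of bounded size.

## 4 Optimality among low-degree estimators

**Theorem 3.** *Under model (2), suppose that $Z$ has a density and that the $\Gamma_m$ are independent and uniformly distributed. Fix $\sigma,\epsilon>0$ and an integer $k_0$, and let $n\le N^{\sigma-\epsilon}$. There is a $\delta>0$ with the following property.*

*Let the entries of the $p_m\times p_m$ matrix $F$ be polynomials in $X_1,\ldots,X_n$ of total degree at most $N^\delta$, and of degree at most $k_0$ in each $X_i$. The coefficients may depend arbitrarily on the labels. Then, for every unit vector $v\perp\mathcal R_m(\sigma)$,*
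$$|E(v^T\Gamma_m^TF\Gamma_mv)|\le CN^{-c}(E\|F\|^2)^{1/2}.\tag{8}$$
*Consequently, uniformly over such $F$,*
$$E\|F-P_{\Gamma_m}\|^2\ge d_m-\dim\mathcal R_m(\sigma)-o(1).\tag{9}$$
*If the classes are normal, the restriction on the degree in each $X_i$ can be dropped.*

Suppose that $n=\lceil N^\sigma\rceil$ and $\sigma$ is not a jump of $\mathcal R_m$. By Theorems 1 and 3, the smallest risk in this class converges to the integer $d_m-\dim\mathcal R_m(\sigma)$. Raising the degree from a large constant to $N^\delta$ gains nothing. Since the centered model (2) is a special case of (6), the bound also applies when the covariance is unknown.

**Corollary 1.** *In model (6), suppose that $Z$ has a density. In (b) and (c), suppose also that $K\ge2$, that $Z\mid Y=y\sim N(\mu_y,\Omega_y)$, and that $\Gamma$ spans the central dimension folding subspace.*

(a) *If $\Omega=I$ and (2) is minimal, then $\sigma_\Omega=\sigma^*<\infty$.*

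(b) *For almost all $(\mu_y,\Omega_y)$ with $\sum_y\pi_y\mu_y=0$, we have $\sigma_\Omega=\sigma_0$.*

(c) *If all $\mu_y=0$, then $\sigma_\Omega=\bar\alpha$.*

*In each case, if $n\le N^{\sigma_\Omega-\epsilon}$, there is a mode in which every estimator covered by Theorem 3 has risk at least $1-o(1)$ in the submodel (2).*

## 5 Discussion

The benefit of folding for low-degree estimators depends on where the signal lies. With normal classes, a mean difference starts the recovery at $N^{\sigma_0}$ observations, and generic covariance differences then complete it at no further cost in the exponent. Without a mean difference, (8) rules out even weakly correlated low-degree starting values when $n\le p^{1-\epsilon}$.

The results locate thresholds up to factors $N^\epsilon$, for a fixed core. The estimators are designed to attain the exponents, and their constants may be large. Three questions remain open: the behavior at the jumps, growing core dimensions, and the optimality of $\sigma_\Omega$ outside the cases of Corollary 1.

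## Appendix: Proofs

### A.1 Proof of Proposition 1

(a) We prove the following by induction on the tree. Suppose that all loads are less than $\sigma$ when the root is charged $\alpha_m-x$, where $0\le x\le\alpha_m$. Then the columns of $R$ lie in $\mathrm{span}\{e_{mj}:x_{mj}\le x\}$.

Consider a non-root leg of the top vertex. Only basis vectors whose weight is at most the charge on that leg contribute to $R$. For an edge this is the induction hypothesis, and for a loose leg it holds because weights are at most $\alpha_\ell/2$. If a column had a nonzero coordinate of weight greater than $x$, some nonzero entry would therefore violate (4). This proves the claim. Taking $x=0$ gives (a).

(b) For $0\le x<\alpha_m/2$, consider the mode-$m$ trees that admit a split with all loads at most $\sigma'$ when the root is charged $\alpha_m-x$. Let $\mathcal F_m(x)$ be the span of their columns. Put $\mathcal F_m(x)=\mathbb R^{d_m}$ for $x\ge\alpha_m/2$. These spaces increase with $x$, so there is an orthonormal basis $\{e_{mj}\}$ such that each is spanned by a subset of it. Define
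$$x_{mj}=\inf\{x\ge0:e_{mj}\in\mathcal F_m(x)\}.$$
For small $x>0$, the trees defining $\mathcal F_m(x)$ have cost at most $\sigma'+x<\sigma$. Hence $\mathcal U_m\subseteq\mathcal R_m(\sigma)$.

Suppose that a nonzero entry violates (4) at level $\sigma'$, at a leg $\ell$ of mode $m$. Choose $0<\theta<x_\ell$ such that
$$\alpha_\ell-(x_\ell-\theta)+\sum_{\ell'\ne\ell}(x_{\ell'}+\theta)\le\sigma'.$$
Use this tensor as a top vertex with root $\ell$. Leave $\ell'$ loose if $x_{\ell'}+\theta\ge\alpha_{\ell'}/2$. Otherwise $e_{\ell'}$ is a linear combination of columns of trees that can be attached to $\ell'$ with charge $x_{\ell'}+\theta$ on $\ell'$.

By multilinearity, the fiber along $\ell$ through the given entry lies in $\mathcal F_m(x_\ell-\theta)$. Its $e_\ell$ coordinate is nonzero, and this space is spanned by basis vectors. Thus $e_\ell\in\mathcal F_m(x_\ell-\theta)$, contrary to the definition of $x_\ell$.

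(c) An entry of either family is a linear combination, over partitions of its slots, of products of entries of the other family. If it is nonzero, so is one of the products. Apply (4) to the factor containing $\ell$, and note that the remaining weights are nonnegative. ∎

### A.2 Proofs of Propositions 2 and 3

*Proposition 2.* Give weight $0$ to $\mathcal U_m$ and weight $\alpha_m/2$ to $\mathcal U_m^\perp$. The left side of (4) is then $\alpha(S)/2$, so this is a $\sigma$-barrier exactly when $\sigma\le\lambda(\mathcal U)$. Proposition 1(c) now gives the last assertion.

For the zero tuple all legs belong to $S$, so $\lambda(0)\ge\bar\alpha/2$ and $\sigma^*\ge\sigma_0$. In a minimal model, the fibers of finitely many $T_{k,y}$ span every mode. Then $\lambda$ is bounded and takes finitely many values. In a non-minimal model, $\lambda=\infty$ at the tuple spanned by the fibers.

If $\sigma\le\alpha_m$, no tree of mode $m$ has cost less than $\sigma$. If $\sigma\le\lambda(\mathcal U)$, Proposition 1(a) gives $\mathcal R_m(\sigma)\subseteq\mathcal U_m$ for all $m$. This proves necessity.

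Conversely, let $\sigma>\sigma'>\sigma^*$, and take the barrier of Proposition 1(b). Suppose that its visible tuple $\mathcal U$ is proper, and choose an entry that attains $\lambda(\mathcal U)$. If $|S|=1$, then (4) gives $\sigma'\le\alpha_{\max}$. Otherwise, averaging (4) over two legs $\ell_1,\ell_2\in S$ gives
$$\sigma'\le\frac{\alpha_{\ell_1}+\alpha_{\ell_2}}2+\sum_{\ell\in S\setminus\{\ell_1,\ell_2\}}x_\ell\le\lambda(\mathcal U).$$
Both conclusions contradict $\sigma'>\sigma^*$. ∎

*Proposition 3.* The only cumulants that can be nonzero are $\Lambda_{1,y}=\mu_y$ and $\Lambda_{2,y}=\Omega_y-I$. Hence $\lambda\le\bar\alpha$, with $\lambda(0)=\bar\alpha$ in case (a).

If $\lambda(\mathcal U)>\bar\alpha/2$, no nonzero entry has a nonempty $S$ confined to one slot. Thus $\mu_y\in\mathcal U^\otimes$ and $\Omega_y\mathcal U^\otimes\subseteq\mathcal U^\otimes$. This proves the first part of (b). The second follows because $\mu_1$ is a cyclic vector of $\Omega_1$ for almost all parameters.

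In (c), the values are half-integers between $M/2$ and $M$. To attain $(M+j)/2$ for $0\le j\le M$, take all $d_m=2$, with means supported on the entry $(1,\ldots,1)$. Perturb only the covariance between the entry $(2,\ldots,2)$ and the entry with $j$ twos followed by $M-j$ ones.

If some $\mathcal U_m$ omits the first coordinate vector, the mean gives $\lambda(\mathcal U)\le M/2$. Otherwise the covariance gives $\lambda(\mathcal U)\le(M+j)/2$. Equality holds when each $\mathcal U_m$ is the first coordinate axis. ∎

### A.3 Proofs of Theorem 1 and Proposition 4

For a random tensor $\Xi$, let $s(\Xi)=\sup_{\|D\|=1}(E\langle\Xi,D\rangle^2)^{1/2}$. This is a seminorm. It is multiplicative over tensor products of independent tensors, since their second moment matrices form a Kronecker product. Call an estimator $\widehat B$ *regular* if $E\widehat B=B$ and $s(\widehat B-B)^2=O(N^{-\sigma})$.

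Under (6), we redefine $\mathbb T_{k,y}=E\{1(Y=y)H_k(X;\Sigma)\}=A^{\otimes k}T^\Omega_{k,y}$.

**Lemma 1.** *Under (2) or (6), a batch of size of order $N^\sigma$ yields a regular estimator of $\mathbb T_{k,y}$. Under (6), it also yields one of $\Sigma$.*

*Proof.* Both models have the form $X=AZ+\varepsilon$, with $\|A\|_{\rm op}$ and $\|\mathrm{cov}(\varepsilon)\|_{\rm op}$ bounded. The second argument of $H_k(X;\cdot)$ is $AS_0A^T+\mathrm{cov}(\varepsilon)$, where $S_0$ is $I$ or $\Omega$. By the generating function, $H_k(X;\cdot)$ is a sum of $2^k$ slot permutations of tensors
$$A^{\otimes j}H_j(Z;S_0)\otimes H_{k-j}(\varepsilon;\mathrm{cov}(\varepsilon)).$$
The first factor has bounded $s$ because $Z$ has finite moments. The second has $s^2\le(k-j)!\,\|\mathrm{cov}(\varepsilon)\|_{\rm op}^{k-j}$ by Hermite orthogonality. Hence the batch average $\bar H_k$ of $1(Y=y)H_k(X;\cdot)$ is regular. This settles (2). The case $k=2$ shows that, under (6), the average of $XX^T$ is regular for $\Sigma$.

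Under (6), $\bar H_k$ involves the unknown $\Sigma$. Write $H_k(x;\Sigma)$ as a sum over partial matchings $\rho$ of the slots, with $-\Sigma$ on each matched pair and $x$ on each remaining slot. For each pair $\{i,j\}$, substitute an estimate $\widehat\Sigma^{ij}$ from its own sub-batch. The resulting average is computable, and equals
$$\sum_\rho\bigotimes_{\{i,j\}\in\rho}(\Sigma-\widehat\Sigma^{ij})\otimes\bar H_{k-2|\rho|}.$$
Each term with $\rho\ne\emptyset$ has mean zero and $s^2=O(N^{-\sigma})$. ∎

**Lemma 2.** *Consider a fixed contraction of tensors of bounded norm, in which every edge joins two different vertices. Suppose that each nonempty set $\mathcal I$ of vertices satisfies*
$$\sum_{\text{edges inside }\mathcal I}\alpha_e+\sum_{\text{uncontracted legs at }\mathcal I}\alpha_\ell<\sigma|\mathcal I|,\tag{10}$$
*where legs of bounded dimension have exponent zero. Substituting independent regular estimators at the vertices gives mean squared Frobenius error $O(N^{-c})$.*

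*Proof.* Expand the error according to the nonempty set $\mathcal I$ of vertices at which the estimation error is used. The corresponding term is a linear map of the tensor product of these errors. Its mean square is at most $CN^{-\sigma|\mathcal I|}$ times the squared Frobenius norm of the map.

As an array, this map is a tensor product. It has one identity matrix for each edge or leg counted in (10). Its remaining factor is the contraction of the tensors outside $\mathcal I$, which has bounded norm by the Cauchy–Schwarz inequality. Since $\|I_{p_m}\|^2\asymp N^{\alpha_m}$, the claim follows. ∎

*Theorem 1.* The product $\widehat R\widehat R'^T$ joins two copies of a tree along their loose legs. Each new edge has charge $\alpha_\ell/2$ at each end. The left side of (10) is therefore at most the total load of $\mathcal I$, which is less than $\sigma|\mathcal I|$. By (3) and $\Gamma_m^T\Gamma_m=I$, the population value is $\Gamma_mRR^T\Gamma_m^T$. Lemmas 1 and 2 give
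$$E\|\widehat W_m-\Gamma_mW_m\Gamma_m^T\|^2=O(N^{-c}),\qquad W_m=\sum RR^T.$$
For large $L$, the fixed matrix $W_m$ has range $\mathcal R_m(\sigma)$. The first claim follows from the Davis–Kahan theorem. There are boundedly many batches and all arrays have bounded order, so the running time is polynomial.

For the second claim, choose a polynomial $g$ with $g(0)=0$ and $g(W_m)=P_{\mathcal R_m(\sigma)}$. Evaluate its monomials as products of independent copies of $\widehat W_m$. The result approximates $P_{\Gamma_m\mathcal R_m(\sigma)}$ with vanishing mean squared error. ∎

*Proposition 4.* Take finitely many $T_{k,y}$ whose fibers span every mode. For each, consider the rank-one tensors $w$ whose $kM$ factors lie in $1/(2kM)$-nets of the unit spheres. There are $\exp\{O(\max_mp_m)\}$ of them. By the variance bound in Lemma 1, medians of means estimate all $\langle\mathbb T_{k,y},w\rangle$ within $r=C(\max_mp_m/n)^{1/2}$, with probability tending to one.

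Choose tensors whose ranks along mode-$m$ legs are at most $d_m$, and which agree with these estimates within $r$. Their differences from the $\mathbb T_{k,y}$ are at most $2r$ on the net, and hence at most $4r$ on every unit rank-one tensor. These differences have bounded multilinear rank, so their Frobenius norms are $O(r)$. The leading $d_m$ left singular vectors of the concatenated mode-$m$ matricizations then have error $O(r)$. ∎

### A.4 Proof of Theorem 2

Note that $\sigma>\sigma_0$, because $\lambda_\Omega(0)\ge\bar\alpha/2$. Every operation below uses new batches, and is analyzed conditionally on the earlier ones. There are boundedly many operations, and each guarantee holds with probability tending to one. The algorithm stops if a stated dimension bound fails.

**Lemma 3.** *Let $B$ have bounded norm and regular estimators. Suppose that its legs outside $S$ have bounded dimension and that $\alpha(S)<2\sigma$. For $\ell\in S$ and fixed $\eta>0$, one can compute a subspace $\mathcal W$ of bounded dimension with $\|Q_{\mathcal W}B_{(\ell)}\|_{\rm op}\le\eta$.*

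*Proof.* Put $D=B_{(\ell)}B_{(\ell)}^T$. Then $D^J$ is a contraction along a path of $2J$ vertices. The exponents of its links alternate between $\alpha_\ell$ and $\alpha(S)-\alpha_\ell$, starting and ending with an uncontracted leg of exponent $\alpha_\ell$.

It suffices to check (10) on intervals. For proper intervals it follows by pairing consecutive links, since $\alpha(S)<2\sigma$ and $\alpha_\ell<\sigma$. For the whole path it reads $J\alpha(S)+\alpha_\ell<2J\sigma$, which holds for large fixed $J$. Thus Lemma 2 estimates $D^J$ consistently in Frobenius norm.

Let $\mathcal W$ be spanned by the left singular vectors of the estimate with singular values above $\eta^{2J}/2$. Its dimension is bounded. For unit $w\perp\mathcal W$, Jensen's inequality gives $w^TDw\le(w^TD^Jw)^{1/J}\le\eta^2$. ∎

The next lemma uses the greedy method for low-rank least squares, as in Shalev-Shwartz et al. (2011).

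**Lemma 4.** *Let $\beta\in\mathrm{span}(\Gamma)$ have bounded norm, and let $g=\Sigma\beta$ have regular estimators. For fixed $\eta>0$, one can compute a tuple $\mathcal W$ of bounded dimensions with $\mathrm{dist}(\beta,\mathcal W^\otimes)\le\eta$.*

*Proof.* Start from $\mathcal W=0$. With $P=P_{\mathcal W^\otimes}$, put
$$\beta_{\mathcal W}=(P\Sigma P)^\dagger g,\qquad h=g-\Sigma\beta_{\mathcal W},\qquad\Delta=(\beta-\beta_{\mathcal W})^T\Sigma(\beta-\beta_{\mathcal W})=\langle h,\beta\rangle.$$
The last equality uses $Ph=0$. Since the dimension is bounded, the plug-in estimate $\widehat\beta_{\mathcal W}$ is consistent. The tensor $g-\Sigma\widehat\beta_{\mathcal W}$ is within $o_P(1)$ of $h$, and has regular estimators given $\widehat\beta_{\mathcal W}$.

As $\bar\alpha<2\sigma$, Lemma 3 enlarges $\mathcal W$ to $\mathcal W'$ with $\|Q_{\mathcal W_m'}h_{(m)}\|_{\rm op}\le\theta$ for all $m$, where $\theta>0$ is any fixed tolerance. Let $P'$ project onto $\mathcal W'^\otimes$. Projecting one leg at a time gives $|\langle h,w\rangle|\le\|P'h\|+M\theta$ for unit rank-one $w$. The tensor $\beta$ is a sum of $d$ rank-one tensors of bounded norm. Hence $\Delta\le C_1(\|P'h\|+\theta)$, with $C_1$ independent of $\theta$.

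Replacing $\mathcal W$ by $\mathcal W'$ lowers $\Delta$ by $h^T(P'\Sigma P')^\dagger h\ge\|P'h\|^2/\kappa$. While $\Delta>2C_1\theta$, this is at least $\theta^2/\kappa$. So $\Delta\le2C_1\theta$ after boundedly many rounds, and it remains to take $\theta$ small. ∎

*The algorithm.* Every proper $\mathcal U$ has a witness with $\alpha(S)<2\sigma$. A witness persists for nearby $\mathcal U'$: project its legs outside $S$ onto $\mathcal U'$, and subtract from $f_1$ its $\Omega$-orthogonal projection onto $\mathcal U'^\otimes$. By compactness of the Grassmannians, witnesses with $k\le L$ suffice, for some fixed $L$.

Start from $\mathcal V=0$, and repeat the following round $\sum_md_m$ times.

1. For each $k\le L$, each $y$, and each $S$ with $\alpha(S)<2\sigma$, let $B$ be $\mathbb T_{k,y}$ with its legs outside $S$ projected onto $\mathcal V$. By Lemma 3, enlarge $\mathcal V$ to $\mathcal V'$ so that $\|Q_{\mathcal V_m'}B_{(\ell)}\|_{\rm op}\le\eta$ for all such $B$, all $m$, and all mode-$m$ legs $\ell\in S$.
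2. For $b_2,\ldots,b_k\in\mathcal V'^\otimes$ of norm at most one, let $g$ be $\mathbb T_{k,y}$ contracted with these tensors in slots $2,\ldots,k$. Then $g=Az$ for a bounded $z\in\mathbb R^d$. Since $\Sigma\Gamma=A\Omega$, we have $\Sigma^{-1}g=\Gamma\Omega^{-1}z$. Enlarge $\mathcal V'$ to the new $\mathcal V$ so that all these tensors $\Sigma^{-1}g$ are within $\eta$ of $\mathcal V^\otimes$. By multilinearity, it suffices to apply Lemma 4, with a smaller tolerance, to $b_i$ from a basis.

*Correctness.* We claim that, when all guarantees hold, the final $\|Q_{\mathcal V_m}\Gamma_m\|$ tends to zero as $\eta\to0$, uniformly in $N,\Sigma,\Gamma$. Take any sequence of such runs with $\eta\to0$. Pass to a subsequence along which $\Gamma_m^TQ_{\mathcal V_m}\Gamma_m$ converges after each round $r$, and let $\mathcal U^r_m$ be the kernel of the limit. These spaces increase with $r$. It suffices to show that $\mathcal U^{r+1}\ne\mathcal U^r$ whenever $\mathcal U^r$ is proper.

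Suppose that both equal a proper $\mathcal U$, and take a witness for it. In round $r+1$, let $P'$ project onto $\mathcal V'^\otimes$, and put
$$w=\Gamma f_1\otimes\cdots\otimes\Gamma f_k,\qquad w'=\Gamma f_1\otimes P'\Gamma f_2\otimes\cdots\otimes P'\Gamma f_k.$$
Projecting the legs outside $S$ onto the old $\mathcal V$ changes $w$ and $w'$ by $o(1)$. Moreover, $\langle B,w-w'\rangle=O(\eta)$. To see this, expand the $f_i$ into rank-one tensors, project one leg at a time, and use step 1. Therefore
$$\langle T^\Omega_{k,y},f_1\otimes\cdots\otimes f_k\rangle=\langle\mathbb T_{k,y},w\rangle=\langle\mathbb T_{k,y},w'\rangle+o(1)=\langle z,f_1\rangle+o(1),$$
where $Az$ is $\mathbb T_{k,y}$ contracted with $P'\Gamma f_2,\ldots,P'\Gamma f_k$.

By step 2, $\Gamma\Omega^{-1}z$ is within $o(1)$ of the new $\mathcal V^\otimes$. Every limit point of $\Omega^{-1}z$ therefore lies in $\mathcal U^\otimes$. Hence $\langle z,f_1\rangle\to0$, which contradicts (7) and proves the claim.

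*Final step.* Let $P$ project onto the final $\mathcal V^\otimes$. Since $(P\Sigma P)^\dagger\Sigma$ is the $\Sigma$-orthogonal projection onto this space, $(P\Sigma P)^\dagger A-\Gamma\Omega^{-1}$ tends to zero with $\eta$. Thus $\{(P\Sigma P)^\dagger\}^{\otimes k}\mathbb T_{k,y}$ approximates $\Gamma^{\otimes k}(\Omega^{-1})^{\otimes k}T^\Omega_{k,y}$. It can be estimated consistently, because $P$ has bounded rank.

The fibers of the tensors $(\Omega^{-1})^{\otimes k}T^\Omega_{k,y}$, $k\le L$, span every mode, since otherwise their spans would have no witness of order at most $L$. Let $\widehat\Gamma_m$ contain the leading $d_m$ left singular vectors of the concatenated mode-$m$ matricizations of the estimates. For small enough fixed $\eta$, its error is at most $\eta_0$ with probability tending to one. ∎

### A.5 Proof of Theorem 3

We adapt the cumulant bound of Schramm & Wein (2022) to a model whose noise need not be additive. The cumulants are evaluated by conditioning, a device also used by Even et al. (2025).

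*Step 1: the prior.* Take the barrier of Proposition 1(b) with $\sigma'=\sigma-\epsilon/2$. Let the vectors $\gamma_{mj}=\Gamma_me_{mj}$, $j\le d_m$, have disjoint supports of size $s_m=\lfloor p_m/d_m\rfloor$. Their nonzero entries are $s_m^{-1/2}$ if $x_{mj}=0$, and are $s_m^{-1/2}$ times independent random signs if $x_{mj}>0$.

Independent uniform rotations of the modes turn this prior into the uniform one, and fixed rotations preserve the class of estimators. It therefore suffices to prove (8) for this prior, conditionally on the labels. Since $v$ is orthogonal to the visible space, it suffices to bound $E\langle F,\Theta\rangle$ for $\Theta=\gamma_{mj}\gamma_{mj'}^T$ with $x_{mj},x_{mj'}>0$.

*Step 2: a lower bound on the norm.* Let $\xi=(X_1,\ldots,X_n)$. There is a constant $\tau\in(0,1]$ such that every permitted polynomial $f$ satisfies
$$Ef(\xi)^2\ge\sum_{t\ge0}\frac{\tau^{2t}}{t!}\|E\nabla^tf(\xi)\|^2.\tag{11}$$

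For a normal vector with covariance at least $\tau^2I$, (11) holds in all degrees by the Hermite expansion. For $Z\mid Y=y$ with a density, the variance is a positive definite form on the finite-dimensional space of polynomials of degree at most $k_0$ modulo constants. So (11) holds for these polynomials when $\tau$ is small.

For independent vectors, each side of (11) is the tensor product of the corresponding positive semidefinite forms, so the inequality passes to products. Given $\Gamma$, a rotation of each $X_i$ splits it into $Z_i$ and an independent standard normal vector. This proves (11) conditionally on $\Gamma$, and Jensen's inequality removes the conditioning.

*Step 3: cumulants.* Let $K_t=\mathrm{cum}(\Theta,\xi,\ldots,\xi)$, with $t$ copies of $\xi$. Grouping the moment–cumulant formula by the block containing $\Theta$ gives
$$E\langle F,\Theta\rangle=\sum_{t\le N^\delta}\frac1{t!}\langle K_t,E\nabla^tF\rangle.\tag{12}$$
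We have $\|K_0\|^2\le1/s_m$.

For $t\ge1$, apply the law of total cumulance (Brillinger 1969), noting that $\Theta$ is constant given $\Gamma$. It writes $K_t$ as a sum, over partitions of the $t$ copies, of the joint cumulant of $\Theta$ and the conditional cumulants of the blocks. A block of size $k$ has conditional cumulant
$$\sum_{i=1}^n\mathbf e_i^{\otimes k}\otimes\Gamma^{\otimes k}\Lambda_{k,y_i},\tag{13}$$
where $\mathbf e_i$ is the $i$th coordinate vector of $\mathbb R^n$. For $k=2$ there is also a constant term, which does not affect the joint cumulant.

Partitions with a block larger than $k_0$ contribute nothing to (12), because the corresponding derivatives of $F$ vanish. For normal classes take $k_0=2$; such terms then vanish whatever the degree of $F$. We delete these terms from $K_t$. Each remaining partition has $r\ge t/k_0$ blocks, which we call vertices $1,\ldots,r$. We call $\Theta$ vertex $0$.

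Expand (13) in the barrier's bases. Each vertex becomes a tensor product of vectors $\gamma_{mj}$, indexed by an entry that is nonzero in some $\Lambda_{k,y}$. It is multiplied by a deterministic tensor of squared norm at most $Cn$.

By the formula of Leonov & Shiryaev (1959), a joint cumulant of products is a sum of products of cumulants. The sum runs over the partitions of the legs into groups that connect all the vertices. In a nonzero term, legs of weight zero are singletons, and contribute factors of norm one. Every other group $h$ consists of an even number $b_h$ of copies of one random vector $\gamma_{mj}$. Its cumulant tensor is diagonal, with squared norm at most $b_h^{2b_h}s_m^{1-b_h}$.

Write $\alpha_h$ for the exponent of the mode of $h$. We have shown that $K_t$ is a sum of at most $(Ct)^{Ct}$ terms, each with squared norm at most
$$(Ct)^{Ct}\,n^r\,N^{-\sum_h(b_h-1)\alpha_h}.\tag{14}$$

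*Step 4: use of the barrier.* By connectivity, we can order the vertices, starting from $0$, so that each later vertex has a leg in the same group as a leg of an earlier vertex. Mark one such leg at each later vertex. Marked legs have positive weight. Charge a marked leg $\alpha_\ell-x_\ell$, and any other leg $x_\ell$. By (4) and Proposition 1(c), each of the vertices $1,\ldots,r$ has total charge at least $\sigma'$.

Every group $h$ contains an unmarked leg, namely one at its earliest vertex. If $x$ is the common weight in the group, this leg is charged $x$. Each other leg is charged at most $\alpha_h-x$, because $x\le\alpha_h/2$. The group therefore has total charge at most $(b_h-1)\alpha_h$. Summing the charges in both ways gives
$$\sum_h(b_h-1)\alpha_h\ge\sigma'r.$$
Since $n\le N^{\sigma'-\epsilon/2}$ and $r\ge t/k_0$, (14) yields $\|K_t\|^2\le\{(Ct)^CN^{-\epsilon/(2k_0)}\}^t$. For small $\delta$, it follows that
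$$\sum_{t\le N^\delta}\tau^{-2t}\|K_t\|^2/t!=O(N^{-2c}).$$
The Cauchy–Schwarz inequality in (12), together with (11), proves (8).

*Step 5: the risk.* Put $\Theta_0=\Gamma_mQ_{\mathcal R_m(\sigma)}\Gamma_m^T$, $h_0=d_m-\dim\mathcal R_m(\sigma)$ and $\varrho^2=E\|F-P_{\Gamma_m}\|^2$. Summing (8) over a basis of $\mathcal R_m(\sigma)^\perp$ gives
$$h_0=E\langle P_{\Gamma_m}-F,\Theta_0\rangle+E\langle F,\Theta_0\rangle\le\varrho\sqrt{h_0}+CN^{-c}(\varrho+\sqrt{d_m}).$$
This implies (9). ∎

### A.6 Proof of Corollary 1

Part (a) was noted in Section 3.2. For normal classes,
$$T^\Omega_{1,y}=\pi_y\mu_y,\qquad T^\Omega_{2,y}=\pi_y(\Omega_y+\mu_y\mu_y^T-\Omega).$$

Suppose that $\lambda_\Omega(\mathcal U)>\bar\alpha/2$. Taking $S$ to be the first slot shows that $\mathcal U^\otimes$ contains $\Omega^{-1}\mu_1$ and is invariant under $\Omega^{-1}\Omega_1$. This is impossible for proper $\mathcal U$ if that vector is cyclic for that matrix. Cyclicity is the nonvanishing of a rational function of the parameters. It holds when $\Omega=I$, $\mu_1$ is a small multiple of the vector of ones, and $\Omega_1$ is diagonal with distinct entries near one; the other classes can be chosen accordingly. It therefore holds almost everywhere, which proves (b).

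In (c), $\lambda_\Omega(0)\ge\bar\alpha$ because the first moments vanish. Suppose that $\lambda_\Omega(\mathcal U)>\bar\alpha$ for a proper $\mathcal U$. Then $\Omega_yf=\Omega f$ for all $f\perp\Omega\,\mathcal U^\otimes$. The variables $f^TZ$ thus have the same joint law in every class, and are independent of $P_{\mathcal U^\otimes}Z$ within each class. So $\mathcal U$ gives a smaller dimension folding subspace, a contradiction.

In all three cases $\sigma_\Omega\le\sigma^*$. This uses $\sigma^*\ge\sigma_0$ in (b) and $\lambda(0)\ge\bar\alpha$ in (c). By Proposition 2, some $\mathcal R_m(\sigma_\Omega)$ is not the whole space, and (9) completes the proof. ∎
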